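# THE BIAS COST OF AN UNKNOWN ERROR DISTRIBUTION FOR MONOTONE RESIDUAL CRITERIA

Claude

*Autonomous unpublished manuscript*

Yohai and Zamar gave a lower bound $a(\varepsilon;F)$ for the maximum bias of residual admissible regression estimates under $\varepsilon$-contamination. For elliptical carriers it is attained by a least quantile estimate, whose quantile depends on the error law $F$. We determine how nearly the bound can be attained by minimizing one monotone functional of the distribution of the absolute residuals, when $F$ is only known to be symmetric and unimodal. For carriers with a finite, nonsingular second moment matrix, the best guarantee valid for all $F$ is $a(\delta;F)$ with $\delta$ of exact order $\varepsilon^{3/4}$ as $\varepsilon\to0$. In particular, every such estimate has bias at least of order $\varepsilon^{1/2}$ at some nearly normal error law where a least quantile estimate has bias $O(\varepsilon^{3/4})$. The optimal order is attained by a new equivariant estimate based on excess mass. If the guarantee must also hold for all carrier distributions, the exact order of $\delta$ is $\varepsilon^{1/2}$. By contrast, an estimate which compares fits in pairs achieves $\delta=2\varepsilon$, and it is residual admissible whenever its bias bound is finite.

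*AMS subject classifications.* 62F35, 62J05.

*Key words and phrases.* Minimax bias, regression, residual admissibility, adaptation, excess mass.

**1. Introduction.** Many robust regression estimates are built in the same way. One chooses a measure of the size of the absolute residuals, such as a quantile, a trimmed sum of squares or an M-scale, and takes the coefficients which make it smallest. We call such a measure a *monotone criterion*. Following Huber (1964), the resulting estimates can be compared through their maximum asymptotic bias when a fraction $\varepsilon$ of the data is arbitrary.

Martin, Yohai and Zamar (1989) showed that, for elliptical carriers, a least $\alpha$-quantile estimate has the smallest maximum bias among M-estimates with general scale. Yohai and Zamar (1993) extended this to all *residual admissible* estimates, those whose absolute residuals cannot be made stochastically smaller by another fit. For every even, strictly unimodal error density they obtained a lower bound $a(\varepsilon;F)$, and for elliptical carriers they found a quantile which attains it. Thus, at any one error law, nothing is lost by restricting attention from residual admissible estimates to monotone criteria.

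The optimal quantile, however, is computed from the error law. For small $\varepsilon$ it lies roughly where the error density falls most steeply. This point is seldom known, and a very small change in the distribution can move it a long way. One would like a single criterion which comes close to $a(\varepsilon;F)$ for all the laws to which the bound applies.

Later work on maximum bias has mainly treated one central model at a time. Yohai and Zamar (1997) studied the $\sqrt\varepsilon$ behavior of M-estimates for small $\varepsilon$. Berrendero and Zamar (2001) obtained the maximum bias of a general monotone criterion without assuming ellipticity. Berrendero, Mendes and Tyler (2007) compared S-, $\tau$-, MM- and CM-estimates, and showed that at the Gaussian model S-estimates can be improved upon by CM-estimates. The projection estimates of Maronna and Yohai (1993) can have bias below $a(\varepsilon;F)$, but they are not residual admissible and are not our subject.

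Adaptation to an unknown error law has been studied extensively for uncontaminated samples; see Stone (1975) and, for regression and irregular densities, Kao, Xu and Zhang (2024) and Compton and Schramm (2026). The closest result in spirit is due to Compton and Valiant (2025). Using step densities, they show that no location estimate comes within logarithmic factors of the two-point testing rate at all symmetric unimodal laws. Their obstruction is a shortage of observations. Ours occurs at the population level, and is caused by the form of the estimate.

We say that an estimate has *effective contamination* at most $\delta$ if its maximum bias at level $\varepsilon$ is at most $a(\delta;F)$ for every even, strictly unimodal error density. All estimates may depend on $\varepsilon$. We prove the following for small $\varepsilon$.

(i) For any carrier distribution with a finite, nonsingular second moment matrix, the smallest effective contamination of a monotone criterion is of exact order $\varepsilon^{3/4}$. For every criterion, the ratio of the maximum bias to $a(\varepsilon;F)$ is at least of order $\varepsilon^{-1/4}$ at some $F$ within $O(\sqrt\varepsilon)$ of the normal law.

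(ii) If the same criterion must serve for all carrier distributions, the exact order is $\varepsilon^{1/2}$.

(iii) An estimate based on pairwise comparisons has effective contamination at most $2\varepsilon$ for all carrier distributions. It is residual admissible at every model for which $a(2\varepsilon;F)<\infty$.

So the two classes which have the same minimax bias in Yohai and Zamar (1993) are separated by a power of $\varepsilon$ once the error law is unknown. We know of no earlier lower bound of this kind. The lower bounds require no continuity or scale equivariance of the criterion. They do not cover criteria applied to residuals divided by a separately estimated scale, although we treat the usual smooth M-estimates of that kind directly. The results concern orders of magnitude, and we have not tried to make the constants small.

Section 2 fixes the notation. Section 3 describes the two classes and introduces the excess mass estimate. Section 4 contains (i) and (ii). Section 5 contains (iii) and the result on M-estimates. The proofs are collected in the Appendix.

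**2. Basic definitions and notation.** The central model $H_0$ is the law of $(x,y)\in R^{p+1}$, where

$$y=\theta_0'x+u. \tag{1}$$

The carriers $x$ have distribution $G_0$. The error $u$ is independent of $x$ and has an even density which is nonincreasing on $(0,\infty)$. All our estimates are regression equivariant, so we take $\theta_0=0$.

We identify the error law with the distribution function $F$ of $|u|$. The possible laws form the set $\mathscr F$ of continuous concave distribution functions on $[0,\infty)$ with $F(0)=0$. The strictly concave ones form the subset $\mathscr F_s$, and correspond to strictly unimodal densities. We extend each $F\in\mathscr F$ to an odd function on $R$. We call $F$ *smooth* if $F''$ is continuous and bounded on $R$ and negative on $(0,\infty)$. The normal law is smooth.

For $w\ge0$ and $\theta\in R^p$, the distribution functions of $|u-w|$ and $|u-\theta'x|$ are

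$$F^{(w)}(v)=\tfrac12\,[F(v+w)+F(v-w)],\qquad F^{\theta}(v)=E\,F^{(|\theta'x|)}(v). \tag{2}$$

For $v\ge0$,

$$F(v)-F^{(w)}(v)=\frac12\int_0^w\big[F'(|v-s|)-F'(v+s)\big]\,ds, \tag{3}$$

which is nonnegative and nondecreasing in $w$. In particular $F^\theta\le F$ on $[0,\infty)$.

For $0<\varepsilon<1/2$, let $\mathscr H_\varepsilon$ consist of the laws $H=(1-\varepsilon)H_0+\varepsilon H^*$ with $H^*$ arbitrary. Let $F_{H,\theta}$ be the distribution function of $|y-\theta'x|$ under $H$. For $H\in\mathscr H_\varepsilon$,

$$(1-\varepsilon)F^\theta\le F_{H,\theta}\le(1-\varepsilon)F^\theta+\varepsilon\le(1-\varepsilon)F+\varepsilon. \tag{4}$$

An estimate $T$ may be set valued. Its maximum bias is

$$B_T(\varepsilon;F)=\sup\{\|\theta\|:\ \theta\in T(H),\ H\in\mathscr H_\varepsilon\}.$$

We put $B_T(\varepsilon;F)=\infty$ if $T(H)$ is empty for some $H\in\mathscr H_\varepsilon$. Hence a finite upper bound on the bias includes the existence of the estimate.

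For $0<\delta<1$ define

$$D(F,\theta)=\sup_{v\ge0}\,[F(v)-F^\theta(v)],\qquad a(\delta;F)=\sup\Big\{\|\theta\|:\ D(F,\theta)\le\frac{\delta}{1-\delta}\Big\}. \tag{5}$$

Since $F$ is uniformly continuous, $D(F,\theta)$ is continuous in $\theta$. We add the argument $G_0$ to $B_T$ and $a$ when the carrier distribution varies.

The least $\alpha$-quantile estimate $T_\alpha$ minimizes $F_{H,\theta}^{-1}(\alpha)$. Let $F\in\mathscr F_s$, and suppose $P(\theta'x=0)<1$ for all $\theta\ne0$. With bias measured by the norm rather than its square, Theorems 4.1 and 4.2 of Yohai and Zamar (1993) say that $B_T(\varepsilon;F)\ge a(\varepsilon;F)$ for all residual admissible $T$, and that some $T_\alpha$ gives equality if $G_0$ is spherical. This motivates the next definition.

DEFINITION 2.1. For a given $G_0$, the *effective contamination* of $T$ is

$$\delta_T(\varepsilon)=\inf\{\delta\in(0,1):\ B_T(\varepsilon;F)\le a(\delta;F)\ \text{ for all }F\in\mathscr F_s\}, \tag{6}$$

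with $\inf\emptyset=1$.

Most of our results use the following condition. Any $G_0$ with a finite, nonsingular second moment matrix satisfies it after a linear change of coordinates.

**(G)** $E\,xx'=I$.

Under (G), put $\gamma=\min_{\|e\|=1}E|e'x|$, so that $0<\gamma\le1$. For normal carriers $\gamma=\sqrt{2/\pi}$ in every dimension. The Paley–Zygmund inequality gives

$$P\big(|\theta'x|\ge\gamma\|\theta\|/2\big)\ge\gamma^2/4. \tag{7}$$

By (3) and (7), $\liminf_{\|\theta\|\to\infty}D(F,\theta)\ge\gamma^2/4$. Therefore $a(\delta;F)<\infty$ whenever $\delta/(1-\delta)<\gamma^2/4$.

**3. Monotone criteria and the excess mass estimate.** We first recall the class of Yohai and Zamar (1993).

DEFINITION 3.1. A single-valued estimate $T$ is *residual admissible* on $\mathscr H_\varepsilon$ if one cannot find $H_n\in\mathscr H_\varepsilon$ and $\theta^*\in R^p$ with the following properties. The functions $F_{H_n,T(H_n)}$ and $F_{H_n,\theta^*}$ are continuous on $(0,\infty)$. They converge there pointwise to continuous functions $K_1$ and $K_2$, and $K_1(v)<K_2(v)$ for all $v>0$.

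DEFINITION 3.2. A *monotone criterion* is a map $J$ from the distribution functions on $[0,\infty)$ to a totally ordered set, such that $J(K_2)\le J(K_1)$ whenever $K_1,K_2$ are continuous on $(0,\infty)$ and $K_1(v)<K_2(v)$ for all $v>0$. The corresponding estimate is the set

$$T_J(H)=\arg\min_\theta J(F_{H,\theta}). \tag{8}$$

We write $B_J$ and $\delta_J$ for its maximum bias and effective contamination.

Every $\varepsilon$-monotone functional in the sense of Yohai and Zamar (1993) is a monotone criterion. The estimates (8) include the least quantile, least trimmed squares, S-, CM- and signed R-estimates. They also include the $\tau$-estimates whose scale is monotone, and M-estimates with a fixed scale. The criterion may be chosen with full knowledge of $\varepsilon$ and $G_0$.

To attain our lower bounds we need a criterion which reacts to a steep fall of the density wherever it occurs. For a nondecreasing $K:[0,\infty)\to[0,1]$, let

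$$M_K(\lambda)=\sup_{v\ge0}\,[K(v)-\lambda v],\qquad\lambda>0. \tag{9}$$

This is the excess mass of Müller and Sawitzki (1991), taken over the intervals $[0,v]$. If $K(0)=0$ and $K$ has a nonincreasing density $k$, then $M_K(\lambda)=\int_0^\infty(k(v)-\lambda)_+\,dv$.

DEFINITION 3.3. For $0<\tau<1$, the *excess mass estimate* $X_\tau(H)$ is the set of maximizers of $I_\tau(F_{H,\theta})$, where

$$I_\tau(K)=\int_0^\infty\big(M_K(\lambda)-\tau\big)_+\,d\lambda. \tag{10}$$

Clearly $1/I_\tau$ is a monotone criterion. It is multiplied by $s$ when the residuals are multiplied by $s>0$, so $X_\tau$ is regression, affine and scale equivariant.

The criterion has a simple sample form. The integrand in (10) is the excess mass of $(K-\tau)_+$, and hence of the least concave majorant of $(K-\tau)_+$. If $K(0)\le\tau$ and $\hat k$ is the slope of this majorant, then $I_\tau(K)=\frac12\int\hat k^2$. So, when $n\tau$ is an integer, one deletes the $n\tau$ *smallest* absolute residuals, computes the Grenander (1956) density estimate from the rest, and maximizes its $L_2$ norm. The $L_2$ norm of a kernel estimate of the residual density is used as a criterion by Erdogmus and Principe (2002). Here the shape constraint makes the criterion monotone, and the trimming keeps exactly fitted outliers from making $I_\tau$ infinite.

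**4. The minimax result.** We begin with the lower bound. It holds in a small neighborhood of any smooth law.

THEOREM 4.1. *Assume* (G), *and let* $\Pi\in\mathscr F$ *be smooth. There are positive constants* $c,C,\varepsilon_0$, *depending only on* $\Pi$ *and* $\gamma$, *with the following property. For every* $\varepsilon\le\varepsilon_0$, *every* $\kappa\in[\varepsilon^{1/4},1]$ *and every monotone criterion* $J$, *there are* $F\in\mathscr F_s$ *and* $\alpha\in(0,1)$ *such that* $\|F-\Pi\|_\infty\le3\kappa^2$,

$$B_J(\varepsilon;F)\ge\frac{c\,\varepsilon}{\kappa^2},\qquad B_{T_\alpha}(\varepsilon;F)\le\frac{C\varepsilon}{\kappa}, \tag{11}$$

*and*

$$a(\delta;F)\le C\delta/\kappa\qquad\text{for all }0<\delta\le c\kappa. \tag{12}$$

The density of the law $F$ has a downward jump of order $\kappa$. A least quantile estimate placed at the jump takes full advantage of it. A criterion which must allow for every position of the jump loses a factor of order $1/\kappa$ at one of them. For $\kappa=\varepsilon^{1/4}$, the two bounds in (11) are $c\,\varepsilon^{1/2}$ and $C\varepsilon^{3/4}$.

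The proof rests on the fact that $J$ ranks all residual distributions in one order. Small bias at a given error law forces $J$ to prefer a certain distribution to another. By moving the jump along the axis in small steps, we obtain a sequence of such preferences which returns to its starting point.

The next theorem gives the matching upper bound.

THEOREM 4.2. *Assume* (G). *There are positive constants* $C_1,C,\varepsilon_0$, *depending only on* $\gamma$, *such that for* $\varepsilon\le\varepsilon_0$, $\tau=C_1\varepsilon^{3/4}$ *and all* $F\in\mathscr F$,

$$B_{X_\tau}(\varepsilon;F)\le\min\big\{a(C\varepsilon^{3/4};F),\ C\sqrt\varepsilon\,F^{-1}(1/2)\big\}. \tag{13}$$

No boundedness, smoothness or tail condition is imposed on the error density. The second term in (13) shows that $X_\tau$ also has bias $O(\sqrt\varepsilon)$ relative to the median absolute error, uniformly over $\mathscr F$.

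Theorem 4.1 with $\kappa=\varepsilon^{1/4}$ shows that $B_J(\varepsilon;F)>a(\delta;F)$ when $\delta$ is a small multiple of $\varepsilon^{3/4}$. Together with Theorem 4.2, this gives our main result.

COROLLARY 4.1. *Assume* (G). *There are positive constants* $c,C,\varepsilon_0$, *depending only on* $\gamma$, *such that*

$$c\,\varepsilon^{3/4}\le\inf_J\delta_J(\varepsilon)\le C\varepsilon^{3/4}\qquad\text{for }\varepsilon\le\varepsilon_0,$$

*where the infimum is over all monotone criteria.*

The unfavorable law in Theorem 4.1 depends on $\varepsilon$. Almost the same loss occurs, along a sequence of values of $\varepsilon$, at a fixed law. In fact it occurs at most laws in the sense of Baire category. Note that $\mathscr F$ is complete in the supremum distance.

THEOREM 4.3. *Assume* (G). *For each* $\varepsilon$ *let* $J_\varepsilon$ *be a monotone criterion, and let* $\omega(\varepsilon)\to\infty$ *as* $\varepsilon\to0$. *There is a dense* $G_\delta$ *subset of* $\mathscr F$, *contained in* $\mathscr F_s$, *on which*

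$$\limsup_{\varepsilon\to0}\ \omega(\varepsilon)\,\varepsilon^{1/4}\,\frac{B_{J_\varepsilon}(\varepsilon;F)}{a(\varepsilon;F)}=\infty .$$

The constants in Theorem 4.2 deteriorate as $\gamma\to0$, as happens when a carrier is nonzero only rarely. This cannot be avoided, because the exponent changes when the guarantee must be uniform in $G_0$.

THEOREM 4.4. *There are absolute positive constants* $c,C,\varepsilon_0$ *such that the following hold for* $\varepsilon\le\varepsilon_0$ *and every* $p$.

(a) *If* $\tau=\sqrt\varepsilon$, *then* $B_{X_\tau}(\varepsilon;F,G_0)\le a(C\sqrt\varepsilon;F,G_0)$ *for every* $F\in\mathscr F$ *and every distribution* $G_0$.

(b) *For every monotone criterion* $J$ *there are* $F\in\mathscr F_s$ *and a spherical* $G_0$, *with a finite and nonsingular second moment matrix, such that* $B_J(\varepsilon;F,G_0)>a(c\sqrt\varepsilon;F,G_0)$. *The error law can be taken to be a mixture of at most three centered normal laws.*

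**5. Estimates which do not minimize a single criterion.** The losses found in Section 4 are not caused by residual admissibility, or by using only the distributions of the absolute residuals. To see this, measure the largest margin by which any other fit improves on $\theta$:

$$R_H(\theta)=\sup_{t\in R^p}\ \sup_{v\ge0}\,[F_{H,t}(v)-F_{H,\theta}(v)].$$

Judging a candidate by its worst pairwise comparison is a familiar device; see Audibert and Catoni (2011) and Baraud, Birgé and Sart (2017). We use it to constrain the least median of squares estimate of Rousseeuw (1984):

$$T^*(H)=\arg\min\Big\{F_{H,\theta}^{-1}(1/2):\ R_H(\theta)\le\frac{\varepsilon}{1-2\varepsilon}\Big\}. \tag{14}$$

This estimate is regression, affine and scale equivariant, and it depends on neither $F$ nor $G_0$.

THEOREM 5.1. *Let* $0<\varepsilon<1/2$, *let* $F\in\mathscr F$, *and let* $G_0$ *be arbitrary. Then*

$$B_{T^*}(\varepsilon;F,G_0)\le a(2\varepsilon;F,G_0).$$

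*If the right side is finite, every single-valued selection from* $T^*$ *is residual admissible on* $\mathscr H_\varepsilon$.

Another way to leave the class (8) is to use an auxiliary scale, as MM-estimates do. With a fixed smooth loss this does not reach even the order $\varepsilon^{3/4}$. The reason is the well-known $\sqrt\varepsilon$ bias of such estimates [see Yohai and Zamar (1997)], which persists when the error density has a jump.

LEMMA 5.1. *Assume* (G). *Let* $T(H)$ *minimize* $E_H\,\rho((y-\theta'x)/s(H))$, *where* $\rho$ *and* $s$ *do not depend on* $\varepsilon$. *Suppose that* $\rho$ *is even and nondecreasing on* $[0,\infty)$, *has a bounded second derivative, and satisfies* $\rho(0)=0$ *and* $\rho(\infty)=1$. *Suppose also that, for each* $F\in\mathscr F_s$, *the scale* $s(H)$ *is bounded away from* $0$ *and* $\infty$ *on some contamination neighborhood. Then* $\liminf_{\varepsilon\to0}\delta_T(\varepsilon)/\sqrt\varepsilon>0$.

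## APPENDIX

Throughout, $\eta=\varepsilon/(1-\varepsilon)$, so that $\varepsilon+\varepsilon^2<\eta<2\varepsilon$.

Lemmas A.1 and A.2 give the lower bounds. Each link in Lemma A.1 compares fitting remote outliers with ignoring them, as in Yohai and Zamar (1993) and Berrendero and Zamar (2001). The new step is to join links from different central models into a cycle. That cycles rule out a utility function is the classical observation of revealed preference theory [Houthakker (1950)].

LEMMA A.1. *For* $k=0,\dots,N-1$, *let* $F_k\in\mathscr F$, *let* $\Gamma_k$ *be a carrier distribution, and let* $\theta_k\ne0$. *Compute* $F_k^{\theta_k}$ *under* $\Gamma_k$, *and read indices modulo* $N$. *Suppose that*

$$\sup_{v\ge0}\,[F_{k+1}(v)-F_k^{\theta_k}(v)]<\eta\qquad\text{for all }k. \tag{15}$$

*Then, for every monotone criterion* $J$, *there is a* $k$ *with* $B_J(\varepsilon;F_k,\Gamma_k)\ge\|\theta_k\|$.

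PROOF. Suppose instead that $d_k=\|\theta_k\|-B_J(\varepsilon;F_k,\Gamma_k)>0$ for all $k$. Put

$$m(v)=\eta^{-1}\max_k\ \sup_{s\ge v}\,[F_{k+1}(s)-F_k^{\theta_k}(s)].$$

This function is continuous and nonincreasing, $m(0)<1$, and $m(v)\to0$ as $v\to\infty$. Hence

$$L(v)=1-m(v)-(1-m(0))e^{-v}$$

is the continuous distribution function of a positive random variable $Z$, and $1-L>m$.

Let $e_k=\theta_k/\|\theta_k\|$. Obtain $H^k$ by contaminating the $k$th central model with the law of

$$(x,y)=(Z/d_k)\,(e_k,\ \|\theta_k\|).$$

The fit $\theta_k$ passes through all these outliers. Its residual distribution is therefore

$$V_k:=F_{H^k,\theta_k}=(1-\varepsilon)F_k^{\theta_k}+\varepsilon.$$

Choose $t_k\in T_J(H^k)$. Since $\|t_k\|\le\|\theta_k\|-d_k$, the residual of an outlier from $t_k$ is $Z$ times a constant which is at least 1. Thus

$$U_k:=F_{H^k,t_k}\le(1-\varepsilon)F_k+\varepsilon L.$$

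Both $U_k$ and $V_k$ are continuous on $(0,\infty)$.

The norm of $\theta_k$ exceeds the maximum bias, so $\theta_k$ is not a minimizer, and $J(U_k)<J(V_k)$. Moreover,

$$V_k-U_{k+1}\ge\varepsilon(1-L-m)>0,$$

so $J(V_k)\le J(U_{k+1})$. Hence $J(U_0)<J(U_1)<\dots<J(U_N)=J(U_0)$, which is impossible. □

If the inequality in Definition 3.2 is always strict, as it is for $\varepsilon$-monotone functionals, the lemma also holds for any single-valued selection from $T_J$. In that case one uses $J(U_k)\le J(V_k)<J(U_{k+1})$.

LEMMA A.2. *Assume* (G), *and let* $\Pi$ *be smooth. There are positive constants* $c_1,C_2$, *depending only on* $\Pi$ *and* $\gamma$, *with the following property. Let* $0<\kappa\le1$, *let* $N\ge4/\kappa$ *be an integer, and put* $b=1/N$ *and* $v_k=3+kb$. *There are* $F_0,\dots,F_{N-1}\in\mathscr F_s$ *with* $\|F_k-\Pi\|_\infty\le3\kappa^2$ *such that, with indices modulo* $N$,

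$$\sup_{v\ge0}\,[F_{k+1}(v)-F_k^\theta(v)]\le C_2(b^2+\kappa^2b)\qquad\text{if }\|\theta\|=b, \tag{16}$$

*and*

$$F_k(v_k)-F_k^\theta(v_k)\ge c_1\kappa\min(\|\theta\|,1)\qquad\text{for all }\theta. \tag{17}$$

PROOF. Let $\beta=\sup|\Pi''|$ and $\mu=\min_{[1,6]}(-\Pi'')>0$. Fix a $C^2$ function $\chi$ with $0\le\chi\le1$ which equals 1 on $[2,5]$ and vanishes outside $[1,6]$. Choose $0<\sigma\le1$ with $\sigma\max(2,3\|\chi''\|_\infty)\le\mu/2$. Define

$$g(s)=\begin{cases}0,&s\le-1,\\ (1+s)^2,&-1\le s\le0,\\ 1+s-s^2/2,&0\le s\le1,\\ 3/2,&s\ge1.\end{cases}$$

The function $g$ is nondecreasing. Its derivative is continuous except for a jump of $-1$ at $0$. Almost everywhere, $|g''|\le2$, and $g'\ge1/2$ on $[-1/2,1/2]$. For $k=0,\dots,N$ and $v\ge0$, put

$$F_k(v)=\Pi(v)+\sigma\kappa^2\chi(v)\Big[g\Big(\frac{v-v_k}{\kappa}\Big)+\frac{3kb}{2}\Big]. \tag{18}$$

The bracket lies in $[0,3]$, and it is constant on $[0,2]$ and on $[5,\infty)$. So the added term is at most $3\kappa^2$. Its derivative has a jump of $-\sigma\kappa$ at $v_k$, and is Lipschitz with constant $\mu/2$ on each side of $v_k$. It follows that $F_k$ is strictly concave on $[0,\infty)$. Since it agrees with $\Pi$ outside $[1,6]$, it belongs to $\mathscr F_s$.

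Also $F_N\ge F_0$ on $[0,\infty)$, because $0\le g\le3/2$. It is therefore enough to prove (16) for $k=0,\dots,N-1$ with $F_N$ given by (18).

The odd extension of $F_k$ can be written as

$$F_k(v)=S_k(v)-\sigma\kappa(v-v_k)_++\sigma\kappa(-v-v_k)_+,$$

where $S_k'$ is Lipschitz on $R$ with constant $2\beta$. The last term is convex. Hence

$$F_k(v)-F_k^{(w)}(v)\le\beta w^2+\tfrac12\sigma\kappa\,(w-|v-v_k|)_+ .$$

Let $W=|\theta'x|$ with $\|\theta\|=b$. Then $EW^2=b^2$ and $EW\le b$. Also $(W-\kappa/4)_+\le W^2/\kappa$. Therefore

$$F_k(v)-F_k^\theta(v)\le(\beta+\tfrac12)b^2+\tfrac12\sigma\kappa b\,\mathbf 1\{|v-v_k|\le\kappa/4\}. \tag{19}$$

If $|v-v_k|\le\kappa/4$, then $\chi(v)=1$. Since $b\le\kappa/4$, both $(v-v_k)/\kappa$ and $(v-v_{k+1})/\kappa$ then lie in $[-1/2,1/2]$. Using $g'\ge1/2$ there, and the monotonicity of $g$ elsewhere, we get

$$F_{k+1}(v)-F_k(v)\le\tfrac32\kappa^2b-\tfrac12\sigma\kappa b\,\mathbf 1\{|v-v_k|\le\kappa/4\}. \tag{20}$$

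The indicator terms cancel when (19) and (20) are added. This proves (16).

Finally, $F_k(v)+\sigma\kappa(v-v_k)_+$ is concave on $[0,\infty)$, and $v_k\ge3$. So $F_k(v_k)-F_k^{(w)}(v_k)\ge\sigma\kappa w/2$ for $w\le3$. By (3), the left side is at least $\sigma\kappa\min(w,3)/2$ for all $w$. Now (7) gives (17) with $c_1=\sigma\gamma^3/16$. □

PROOF OF THEOREM 4.1. Choose $0<c_2\le1/4$ with $C_2(c_2^2+c_2)\le1$. Let $N=\lceil\kappa^2/(c_2\varepsilon)\rceil$ and $b=1/N$. Since $\varepsilon^{1/4}\le\kappa\le1$,

$$\frac{c_2\varepsilon}{2\kappa^2}\le b\le\frac{c_2\varepsilon}{\kappa^2}\le c_2\sqrt\varepsilon\le\frac\kappa4 .$$

So Lemma A.2 applies, and the right side of (16) is at most $\varepsilon<\eta$. By Lemma A.1, $B_J(\varepsilon;F_k)\ge b$ for some $k$. Take $F=F_k$. This proves the first inequality in (11).

If $\delta<c_1\kappa/2$, then $\delta/(1-\delta)\le2\delta<c_1\kappa$. Hence (17) gives $a(\delta;F)\le2\delta/(c_1\kappa)$, which is (12).

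Let $\alpha=(1-\varepsilon)F(v_k)$ and $H\in\mathscr H_\varepsilon$. By (4), the set

$$\{\theta:F_{H,\theta}^{-1}(\alpha)\le v_k\}=\{\theta:F_{H,\theta}(v_k)\ge\alpha\}$$

contains $0$, and its members satisfy $F(v_k)-F^\theta(v_k)\le\eta$. For small $\varepsilon$ we have $2\varepsilon<c_1\varepsilon^{1/4}\le c_1\kappa$. Then, by (17), these members have norm at most $2\varepsilon/(c_1\kappa)$.

For each $v$, the function $\theta\mapsto F_{H,\theta}(v)$ is upper semicontinuous. So the quantile is lower semicontinuous in $\theta$, and it attains its minimum on this bounded set. The second inequality in (11) follows. □

The next two lemmas give the upper bounds. Fix $F\in\mathscr F$ and $2\varepsilon\le\tau\le1/4$. Put $Q=(1-\varepsilon)F$, with right derivative $q$, and define $Q^{(w)}$ and $Q^\theta$ as in (2). Write $M=M_Q$, and let

$$\Delta_w(\lambda)=M(\lambda)-M_{Q^{(w)}}(\lambda),\qquad d(w)=\sup_{v\ge0}\,[Q(v)-Q^{(w)}(v)].$$

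For a level $\Lambda>0$ satisfying

$$\tau/2\le M(\Lambda)\le2\tau, \tag{21}$$

define

$$A(w)=\frac1\Lambda\int_0^\Lambda\min\{\Delta_w(\lambda),\tau\}\,d\lambda .$$

By (3), the quantities $\Delta_w$, $d(w)$ and $A(w)$ are nonnegative and nondecreasing in $w$.

LEMMA A.3. *Let* $H\in\mathscr H_\varepsilon$, *and put* $\Theta_H=\{\theta:I_\tau(F_{H,\theta})\ge I_\tau(F_{H,0})\}$.

(a) *For each* $\theta\in\Theta_H$ *there is a* $\Lambda$ *satisfying* (21) *for which* $E\,A(|\theta'x|)\le\varepsilon$.

(b) $X_\tau(H)\subset\Theta_H$, *and* $X_\tau(H)$ *is nonempty if* $\Theta_H$ *is bounded.*

PROOF. (a) Put $W=|\theta'x|$, $M^\theta=M_{Q^\theta}$ and $\Delta=M-M^\theta$. The supremum of a mean is at most the mean of the suprema, so $\Delta\ge E\Delta_W\ge0$. The functions $M$ and $M^\theta$ are convex, and hence continuous, on $(0,\infty)$. They decrease from $1-\varepsilon$ to $0$. By (4), $F_{H,0}\ge Q$ and $F_{H,\theta}\le Q^\theta+\varepsilon$. Therefore

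$$\int_0^\infty\big[(M-\tau)_+-(M^\theta+\varepsilon-\tau)_+\big]\,d\lambda\le0. \tag{22}$$

Both terms of the integrand are bounded and vanish for large $\lambda$.

Let $\Lambda$ be the smallest $\lambda$ at which both $M(\lambda)\le2\tau$ and $M^\theta(\lambda)\le\tau-\varepsilon$. Then $0<\Lambda<\infty$, and one of these inequalities is an equality at $\Lambda$. As $M\ge M^\theta$ and $\tau-\varepsilon\ge\tau/2$, (21) holds.

For $\lambda\ge\Lambda$, the integrand in (22) is nonnegative. For $\lambda<\Lambda$ there are two cases. If $M^\theta(\lambda)>\tau-\varepsilon$, the integrand is at least $\Delta(\lambda)-\varepsilon$. Otherwise $M(\lambda)>2\tau$, and the integrand exceeds $\tau$. In both cases it is at least

$$\min\{\Delta(\lambda),\tau\}-\varepsilon\ge E\min\{\Delta_W(\lambda),\tau\}-\varepsilon .$$

Integration over $(0,\Lambda)$ proves (a).

(b) The inclusion is immediate. For the rest, it suffices to show that $I_\tau(F_{H,\theta})$ is upper semicontinuous in $\theta$. If $\theta_n\to\theta$ and $s_n\to s$, then $\limsup F_{H,\theta_n}(s_n)\le F_{H,\theta}(s)$. The supremum in (9) may be restricted to the compact interval $[0,1/\lambda]$. So $M_{F_{H,\theta}}(\lambda)$ is upper semicontinuous in $\theta$ for each $\lambda$. By (4), the integrand in (10) is dominated by the integrable function $(M+\varepsilon-\tau)_+$. Fatou's lemma completes the proof. □

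The exponent $3/4$ in the upper bound comes from the following inequality.

LEMMA A.4. *Let* $\Lambda$ *satisfy* (21), *let* $w>0$, *and put* $z=w\Lambda$ *and* $c_0=1/2560$. *Then*

$$A(w)\ge c_0\min(\tau,z^2). \tag{23}$$

*If* $d(w)\ge5\tau$, *then also*

$$A(w)\ge c_0\max\{\tau^{4/3},\ \tau\,d(w)\}. \tag{24}$$

PROOF. Put $h=w/2$, $\lambda_0=\Lambda$ and $\lambda_j=\min\{q(jh),\Lambda\}$ for $j\ge1$. The numbers $p_j=(\lambda_j-\lambda_{j+1})/\Lambda$, $j\ge0$, are nonnegative and sum to 1. We first show that

$$32\,A(w)\ge\sum_{j\ge0}p_j\min(\tau,zp_j). \tag{25}$$

Fix $\lambda\in(\lambda_{j+1},\lambda_j)$. Then $q\ge\lambda_j$ on $(0,jh]$ and $q\le\lambda_{j+1}$ on $[(j+1)h,\infty)$. We bound the difference $M(\lambda)-[Q^{(w)}(v)-\lambda v]$ from below, for each $v\ge0$.

If $v<w$, then

$$Q^{(w)}(v)-\lambda v=\frac12\int_{w-v}^{w+v}(q(s)-\lambda)\,ds\le\frac{M(\lambda)}2 .$$

So the difference is at least $M(\lambda)/2\ge\tau/4$.

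If $v\ge w$, the difference equals $\frac12[\ell(v+w)+\ell(v-w)]$, where $\ell(s)=M(\lambda)-Q(s)+\lambda s$. This function is nonnegative on $[0,\infty)$ and has derivative $\lambda-q$. The points $v\pm w$ are $4h$ apart. So either $v+w\ge(j+2)h$, or $0\le v-w\le(j-1)h$. In the first case, integrating $\ell'$ from $(j+1)h$ gives $\ell(v+w)\ge h(\lambda-\lambda_{j+1})$. In the second, integrating $\ell'$ up to $jh$ gives $\ell(v-w)\ge h(\lambda_j-\lambda)$.

Consequently $\Delta_w(\lambda)\ge\min(\tau/4,\ zp_j/16)$ on the middle half of $(\lambda_{j+1},\lambda_j)$. This half has length $\Lambda p_j/2$, and (25) follows.

To prove (23), let $m=\lceil4/z\rceil$, so that $mh\ge2/\Lambda$. Since $q(s)\le1/s$, we have $\lambda_m\le\Lambda/2$, that is, $\sum_{j<m}p_j\ge1/2$. The terms of this sum which are at least $1/(4m)$ add up to at least $1/4$. By (25),

$$32\,A(w)\ge\tfrac14\min\{\tau,\ z/(4m)\}.$$

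If $z\le1$, then $m\le5/z$ and $z/(4m)\ge z^2/20$. If $z>1$, then $m\le4$ and $z/(4m)\ge1/16$. In both cases (23) follows.

To prove (24), put $p^*=\max_jp_j$. Apply (3) to $Q$, and split $q$ into $\min(q,\Lambda)$ and $(q-\Lambda)_+$. The second part contributes at most $M(\Lambda)\le2\tau$. For $0\le s\le w$, the points $|v-s|$ and $v+s$ are at most $4h$ apart. So the values of $\min(q,\Lambda)$ at these points differ by at most $5\Lambda p^*$. Hence

$$d(w)\le2\tau+\tfrac52\,zp^* .$$

If $d(w)\ge5\tau$, it follows that $zp^*\ge d(w)/5\ge\tau$. The largest term of (25) then gives

$$32\,A(w)\ge\tau p^*\ge\frac{\tau\,d(w)}{5z}\ge\frac{\tau^2}{z}. \tag{26}$$

Use (26) if $z\le\tau^{2/3}$, and (23) otherwise. This gives $A(w)\ge c_0\tau^{4/3}$. Next use (26) if $z\le1$, and (23) together with $d(w)\le1$ otherwise. This gives $A(w)\ge c_0\tau d(w)$. □

PROOF OF THEOREM 4.2. Choose $C_1$ with $c_0\gamma^2C_1^{4/3}>4$, so that

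$$(\gamma^2/4)\,c_0\tau^{4/3}>\varepsilon. \tag{27}$$

Take $\varepsilon$ small enough that $2\varepsilon\le\tau\le\gamma^2/200$. Let $H\in\mathscr H_\varepsilon$, let $\theta\in\Theta_H$ be nonzero, and put $W=|\theta'x|$ and $w=\gamma\|\theta\|/2$. With $\Lambda$ from Lemma A.3(a), inequality (7) gives

$$(\gamma^2/4)\,A(w)\le E\,A(W)\le\varepsilon. \tag{28}$$

By (24), (27) and (28), $d(w)<5\tau$.

Since $Q$ is odd, $|Q-Q^{(w)}|\le d(w)$ on all of $R$. For positive integers $n$, the usual identity for second differences reads

$$(Q-Q^{(nw)})(v)=\sum_{|i|<n}(n-|i|)\,(Q-Q^{(w)})(v+iw).$$

Thus $d(nw)\le n^2d(w)$, and by monotonicity $d(W)\le(1+W/w)^2d(w)$. Therefore

$$(1-\varepsilon)D(F,\theta)\le E\,d(W)\le5\tau(1+2/\gamma)^2\le45\tau/\gamma^2 .$$

By (5), $\|\theta\|\le a(90\tau/\gamma^2;F)$.

Since $\tau\ge\tau^{4/3}$, inequalities (23), (27) and (28) also give $(w\Lambda)^2\le4\varepsilon/(c_0\gamma^2)$. Let $\nu=F^{-1}(1/2)$. By (21),

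$$2\tau\ge M(\Lambda)\ge Q(\nu)-\Lambda\nu\ge1/4-\Lambda\nu,$$

so $\Lambda\ge1/(8\nu)$. Hence $\|\theta\|=2w/\gamma\le32\,\nu\gamma^{-2}\sqrt{\varepsilon/c_0}$.

Both bounds in (13) thus hold on $\Theta_H$. In particular $\Theta_H$ is bounded, and Lemma A.3(b) completes the proof. □

PROOF OF THEOREM 4.3. Smooth laws are dense in $\mathscr F$. Indeed, $u$ is a mixture of centered uniform variables. Adding a small independent normal variable to it gives a smooth law, which is uniformly close to the original one.

The set $\mathscr F_s$ is the intersection, over rationals $0\le r<s$, of the open sets on which $2F((r+s)/2)>F(r)+F(s)$. It contains the smooth laws, so it is a dense $G_\delta$.

Let $\mathscr O_n$ be the interior of the set of $F$ such that

$$\omega(\varepsilon)\,\varepsilon^{1/4}B_{J_\varepsilon}(\varepsilon;F)>n\,a(\varepsilon;F)\qquad\text{for some }\varepsilon<1/n.$$

By Baire's theorem, it suffices to show that every smooth $\Pi$ lies in the closure of $\mathscr O_n$.

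For small $\varepsilon$, take $b$ and $F_0,\dots,F_{N-1}$ as in the proof of Theorem 4.1, with $\kappa=\varepsilon^{1/4}$. Let $\mathscr B_k$ be the open ball in $\mathscr F$ of radius $\varepsilon^2/2$ about $F_k$. The map $F\mapsto F^\theta$ does not increase supremum distances. So (15) remains true, with $\|\theta_k\|=b$, if each $F_k$ is replaced by an arbitrary member of $\mathscr B_k$.

By Lemma A.1, the balls cannot all contain a law with $B_{J_\varepsilon}(\varepsilon;F)<b$. Hence $B_{J_\varepsilon}(\varepsilon;F)\ge b\ge c_2\sqrt\varepsilon/2$ throughout one of them. On that ball, (17) gives

$$D(F,\theta)\ge c_1\kappa\min(\|\theta\|,1)-\varepsilon^2,$$

so $a(\varepsilon;F)\le3\varepsilon^{3/4}/c_1$ for small $\varepsilon$. Since $\omega(\varepsilon)\to\infty$, the ball lies in $\mathscr O_n$ when $\varepsilon$ is small enough. Its center is within $3\sqrt\varepsilon$ of $\Pi$. □

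PROOF OF THEOREM 4.4. (a) Let $\varepsilon\le1/16$ and $\tau=\sqrt\varepsilon$. Lemmas A.3 and A.4 do not use (G). By (24), $A(w)\ge c_0\tau\,(d(w)-5\tau)$ for every $w\ge0$. So for $\theta\in\Theta_H$, Lemma A.3(a) gives

$$(1-\varepsilon)D(F,\theta)\le E\,d(|\theta'x|)\le5\tau+\frac{\varepsilon}{c_0\tau}=(5+c_0^{-1})\sqrt\varepsilon .$$

Take $C=2(5+c_0^{-1})$, and let $\varepsilon$ be small enough that $C\sqrt\varepsilon<1$. Then $\|\theta\|\le a(C\sqrt\varepsilon;F,G_0)$ on $\Theta_H$. If this bound is infinite there is nothing to prove. Otherwise Lemma A.3(b) applies.

(b) Let $\Psi_r$ be the distribution function of the absolute value of a $N(0,r^2)$ variable. It decreases as $r$ increases. Put

$$s=\sqrt\varepsilon/2,\qquad n=\lceil2/\varepsilon\rceil,\qquad r=2^{-n}\varepsilon/8,\qquad c_3=\Psi_1(1)-\Psi_2(1)>0 .$$

We construct a cycle of length $2n$. Its first half builds a narrow peak while the rest of the law spreads out. Its second half widens the peak while the rest is restored.

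For $0\le k\le n$, let

$$F_k=m_k\Psi_r+(1-m_k)\Psi_{2^k},\qquad m_k=sk/n .$$

For $k<n$, take $\|\theta_k\|=\sqrt3\,2^k$. Let $\Gamma_k$ be the law of a vector which is $N(0,I)$ with probability $s$ and zero otherwise. Then

$$F_k^{\theta_k}\ge(1-s)m_k\Psi_r+(1-m_k)\Psi_{2^{k+1}},$$

and hence $F_{k+1}-F_k^{\theta_k}\le s/n+s^2\le\varepsilon/2$. Evaluation at $v=2^k$ shows that $D(F_k,\theta)\ge(1-m_k)sc_3\ge sc_3/2$ whenever $\|\theta\|\ge\|\theta_k\|$.

For $0\le j\le n$, let

$$F_{n+j}=s\Psi_{2^jr}+(1-s)\big[(1-j/n)\Psi_{2^n}+(j/n)\Psi_1\big].$$

The two definitions of $F_n$ agree. For $j<n$, take $\Gamma_{n+j}=N(0,I)$ and $\|\theta_{n+j}\|=\sqrt3\,2^jr\le\varepsilon/4$. Passing from $F_{n+j}$ to $F_{n+j}^{\theta_{n+j}}$ changes $\Psi_{2^jr}$ into $\Psi_{2^{j+1}r}$. The bracket is Lipschitz with constant 1, so it decreases by at most $\varepsilon/4$. Thus

$$F_{n+j+1}-F_{n+j}^{\theta_{n+j}}\le1/n+\varepsilon/4\le3\varepsilon/4 .$$

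Evaluation at $v=2^jr$ shows that $D(F_{n+j},\theta)\ge sc_3$ whenever $\|\theta\|\ge\|\theta_{n+j}\|$.

Finally, $F_{2n}\ge\Psi_1=F_0$. So (15) holds for $F_0,\dots,F_{2n-1}$, and Lemma A.1 gives a $k$ with $B_J(\varepsilon;F_k,\Gamma_k)\ge\|\theta_k\|$.

Let $\delta=c_3\sqrt\varepsilon/10$, so that $\delta/(1-\delta)<sc_3/2$. The set of $\theta$ in (5) is then a closed subset of the open ball of radius $\|\theta_k\|$. Therefore $a(\delta;F_k,\Gamma_k)<\|\theta_k\|$. □

PROOF OF THEOREM 5.1. We may assume that $a(2\varepsilon;F,G_0)<\infty$. Put $\bar\varepsilon=\varepsilon/(1-2\varepsilon)>\varepsilon$. For $H\in\mathscr H_\varepsilon$, let $\mathscr C(H)=\{\theta:R_H(\theta)\le\bar\varepsilon\}$.

By (4), $R_H(0)\le\varepsilon$, so $0\in\mathscr C(H)$. If $\theta\in\mathscr C(H)$, comparison with $t=0$ and (4) give

$$D(F,\theta)\le\frac{\varepsilon+\bar\varepsilon}{1-\varepsilon}=\frac{2\varepsilon}{1-2\varepsilon}.$$

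Hence $\|\theta\|\le a(2\varepsilon;F,G_0)$. Since $F_{H,\theta}(v)$ is upper semicontinuous in $\theta$, the set $\mathscr C(H)$ is closed and the median is lower semicontinuous. So the minimum in (14) is attained, and the bias bound follows.

Suppose that a selection $T$ from $T^*$ is not residual admissible. Take $H_n$ and $\theta^*$ as in Definition 3.1, and put $t_n=T(H_n)$ and $\nu_n=F_{H_n,t_n}^{-1}(1/2)$. By (4), and because $0\in\mathscr C(H_n)$,

$$0<F^{-1}\Big(\frac{1/2-\varepsilon}{1-\varepsilon}\Big)\le\nu_n\le F^{-1}\Big(\frac{1/2}{1-\varepsilon}\Big)<\infty .$$

The difference $F-F^{\theta^*}$ tends to zero at $0$ and at $\infty$. So there is a compact interval $\mathscr I\subset(0,\infty)$ which contains every $\nu_n$ and outside which $F-F^{\theta^*}\le\bar\varepsilon-\varepsilon$. For $v\notin\mathscr I$ and all $t$, (4) gives

$$F_{H_n,t}(v)-F_{H_n,\theta^*}(v)\le\bar\varepsilon. \tag{29}$$

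Monotone functions with a continuous limit converge uniformly on $\mathscr I$. Hence $F_{H_n,\theta^*}>F_{H_n,t_n}$ on $\mathscr I$ for large $n$. As $t_n\in\mathscr C(H_n)$, (29) then holds on $\mathscr I$ too, and so $\theta^*\in\mathscr C(H_n)$.

But $F_{H_n,\theta^*}(\nu_n)>1/2$, and $F_{H_n,\theta^*}$ is continuous at $\nu_n>0$. Its median is therefore smaller than $\nu_n$. This contradicts (14). □

PROOF OF LEMMA 5.1. Let $F$ be one of the laws of Lemma A.2, with $\Pi$ normal, $\kappa=1$ and $N=4$. By (17), $a(\delta;F)=O(\delta)$ as $\delta\to0$. So it suffices to show that $B_T(\varepsilon;F)\ge c\sqrt\varepsilon$ for small $\varepsilon$.

For small $\varepsilon$ we have $0<s_1\le s(H)\le s_2<\infty$ on $\mathscr H_\varepsilon$, with $s_1,s_2$ independent of $\varepsilon$. Fix a unit vector $e$, and put $b=s_1(\varepsilon/\|\rho''\|_\infty)^{1/2}$. Let $H$ be obtained by placing the contamination at $(x,y)=(ne,nb)$, with $n$ so large that $\rho(nb/(2s_2))>1/2$. Write $\rho_0=(1-\varepsilon)E\rho(u/s(H))$.

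By symmetry, $E\rho'(u/s(H))=0$. Taylor's formula therefore bounds the objective at $\theta=be$ by

$$\rho_0+\frac{\|\rho''\|_\infty b^2}{2s_1^2}=\rho_0+\frac\varepsilon2 .$$

If $\|\theta\|\le b/2$, the outlier has residual at least $nb/2$, and $F^\theta\le F$. So the objective at $\theta$ exceeds $\rho_0+\varepsilon/2$. No such $\theta$ is a minimizer, and hence $B_T(\varepsilon;F)\ge b/2$. □
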